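# A Short Proof of Learnability for Linear Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiple instance regression (MIR) a learner sees bags of feature-vectors, each carrying the label of one unidentified member. Gupta and Saket [UAI 2025] proved that linear regressors can be learnt efficiently from random bags of iid Gaussian feature-vectors with unknown mean and covariance. Their proof controls several empirical matrices through matrix concentration and eigenvalue perturbation. We give a short, self-contained proof of their theorem which needs neither tool. A bag-label equals the target's value at the bag's average plus independent Gaussian noise, so ordinary least squares applies. A simple induction then bounds its error using a product of independent scalars, and Markov's inequality finishes the proof. The resulting sample bound is also stronger: it is linear rather than quadratic in the bag-size, and it involves no condition number.

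## 1 INTRODUCTION

A learner in the probably approximately correct (PAC) model [Valiant, 1984] must approximate an unknown function from its values at random points. *Multiple instance regression* (MIR) [Ray and Page, 2001] weakens this supervision. The points arrive in *bags*, and each bag reveals the value at one of its points without saying which. The learner must still predict well on individual points.

For arbitrary bags, even approximately fitting a linear regressor is NP-hard [Chauhan et al., 2024]. The main theorem of Gupta and Saket [2025, Theorem 1.1] shows that the problem is tractable when each bag consists of $q$ iid samples from $N(\boldsymbol\mu,\boldsymbol\Sigma)$ and the labeled point is chosen uniformly.

Their algorithm copies each bag-label to all the points of the bag, solves least squares, and removes the resulting bias with an estimated matrix. The analysis applies matrix concentration to the second moment of the labeled points, to $q-1$ cross-moment matrices, and to the pooled second moment. It also needs a bound for the sample mean, and Weyl's inequality to control a matrix inverse.

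**Our Contributions.** We prove this theorem in full generality, with a better sample bound (Theorem 1.1), and without any of these estimates. We regress the bag-labels on the bag averages, which leaves no bias to remove. The proof rests on three elementary facts: uncorrelated jointly Gaussian variables are independent, the standard Gaussian is rotation invariant, and Markov's inequality. One argument covers all means and covariances, and regressors with or without a constant term.

**Previous Related Work.** Regression on bag averages is the Aggregated-MIR method (see Wang et al. [2008]), and a similar estimator is used in record linkage [Lahiri and Larsen, 2005]. Gupta and Saket [2025] use it as a baseline. They report that it matches their algorithm on synthetic Gaussian data, but do not analyze it.

The closest analysis is that of Agarwal et al. [2024]. They note that the expected bag-label is the average label in the bag. For fixed feature-vectors and bags, they bound the expected error of Aggregated-MIR in terms of the condition number of the Gram matrix of the bag averages. Levien [2026] studies Gaussian bags under a different, extremal rule for choosing the labeled point, again through covariance concentration.

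Our ingredients are classical. Lemma 3.2 uses the independence of a Gaussian sample mean from the residuals. Lemma 3.1 is a version of the decomposition of Bartlett [1933], obtained by following the Householder method for least squares [Businger and Golub, 1965]. For centered Gaussian designs the exact law of the least squares error is well known (see Breiman and Freedman [1983]), and Stein [1960] treated Gaussian designs with an intercept. Our contribution is to observe that Gaussian MIR reduces exactly to such a calculation, and to arrange it so that an arbitrary mean takes no extra work.

### 1.1 PROBLEM DEFINITION

We keep the notation of Gupta and Saket [2025]. The class $\mathsf{Lin}$ consists of the functions $\mathbf x\mapsto\mathbf v^{\mathsf T}\mathbf x$ on $\mathbb R^d$, and the target is $f(\mathbf x)=\mathbf r^{\mathsf T}\mathbf x$. Feature-vectors follow $\mathcal D=N(\boldsymbol\mu,\boldsymbol\Sigma)$, whose parameters are unknown to the learner. The matrix $\boldsymbol\Sigma$ may be singular. In particular one coordinate may be identically $1$, which accounts for a constant term in $f$. Like them, we take $\boldsymbol\Gamma:=\boldsymbol\mu\boldsymbol\mu^{\mathsf T}+\boldsymbol\Sigma$ to be invertible; Remark 3.3 removes this assumption.

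**Bag Distribution.** A sample $(B,y_B)$ from $\mathcal D_{\rm bag}(\mathcal D,f,q)$ consists of iid vectors $\mathbf x_1,\dots,\mathbf x_q\sim\mathcal D$, forming $B$, and the label $y_B=f(\mathbf x_J)$. The hidden index $J\in[q]$ is uniform and independent of the vectors. We write $\bar{\mathbf x}_B:=\frac1q\sum_j\mathbf x_j$.

The error of a hypothesis $h(\mathbf x)=\mathbf v^{\mathsf T}\mathbf x$ is

$$\mathrm{err}_2(\mathcal D,f,h):=\mathbb E_{\mathbf x\sim\mathcal D}\big[(f(\mathbf x)-h(\mathbf x))^2\big]=(\mathbf v-\mathbf r)^{\mathsf T}\boldsymbol\Gamma(\mathbf v-\mathbf r).\tag{1}$$

An algorithm solves PAC-MIR$[\mathsf{Lin},\mathcal D,q,\varepsilon,\delta]$ if, from iid labeled bags, it finds $h\in\mathsf{Lin}$ of error at most $\varepsilon$ with probability at least $1-\delta$. Here $\varepsilon>0$ and $\delta\in(0,1)$. As usual, sample sizes are rounded up to positive integers, and logarithms inside $O(\cdot)$ are taken to be at least $\ln 2$. The latter convention matters only when $q=1$ and $\delta>1/2$.

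### 1.2 OUR RESULTS

**Theorem 1.1.** *Let $d,q,m\in\mathbb Z^+$, $\delta\in(0,1)$ and $K:=d+\ln(2/\delta)$. From $m$ bags, Algorithm 1 computes in $O(mqd+md^2)$ arithmetic operations a hypothesis $h\in\mathsf{Lin}$ which, with probability at least $1-\delta$, satisfies*

$$\mathrm{err}_2(\mathcal D,f,h)\le\frac{64\,qK}{m}\,\mathbf r^{\mathsf T}\boldsymbol\Gamma\mathbf r.\tag{2}$$

*In particular, it solves* PAC-MIR$[\mathsf{Lin},\mathcal D,q,\varepsilon,\delta]$ *with*

$$m=O\left(\frac{dq^2\|\mathbf r\|^2\log(\frac q\delta)\,(\|\boldsymbol\mu\|+1)\,(\|\boldsymbol\mu\|^2+\lambda_{\max}(\boldsymbol\Sigma))^3}{\lambda_{\min}^2(\boldsymbol\mu\boldsymbol\mu^{\mathsf T}+\boldsymbol\Sigma)\,\varepsilon}\right).\tag{3}$$

**Discussion of Our Results.** The existence of a polynomial time learner with sample size (3) is the theorem of Gupta and Saket [2025]. The bound (2) improves it in three ways:

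- The factor $q^2$ becomes $q$.
- The product $d\log(q/\delta)$ becomes the sum $d+\ln(2/\delta)$.
- The parameters $\boldsymbol\mu,\boldsymbol\Sigma,\mathbf r$ enter only through $\mathbf r^{\mathsf T}\boldsymbol\Gamma\mathbf r=\mathbb E[f(\mathbf x)^2]$.

Our proof relies on the exact Gaussian hypothesis of the theorem, whereas Gupta and Saket remark that their method also adapts to sub-Gaussian features. We do not address that extension, or their separate result on loss minimizers over general function classes.

### 1.3 OUR TECHNIQUES

The difference between the labeled point and the bag average is uncorrelated with that average, and hence independent of it. The pairs $(\bar{\mathbf x}_B,y_B)$ therefore follow an ordinary linear model with coefficient vector $\mathbf r$ and independent Gaussian noise. In a suitable basis, used only in the analysis, every column of the design matrix except the first is standard Gaussian.

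The usual next step would be to bound the smallest singular value of the design. We instead rotate its first column onto a coordinate axis and eliminate the first unknown. This leaves a standard Gaussian problem with one row and one column fewer. If $\mathbf w$ and $\mathbf w'$ are the normalized error vectors of the two problems, then $1+\|\mathbf w\|^2$ equals $1+\|\mathbf w'\|^2$ times an independent scalar. After $d$ steps, only sums of squares of Gaussians remain to be bounded.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_1$ for the first coordinate vector, and $\chi^2_n$ for the law of a sum of $n$ squared iid $N(0,1)$ variables. Constants count as Gaussians of variance zero. We need one standard Chernoff bound.

**Lemma 2.1.** *Let $S=\sum_{i=1}^nX_i^2$, where the $X_i$ are independent Gaussians with $\mathbb E[X_i^2]=1$, and let $s>0$. Then $\Pr[S\le s]\le e^{s/3-n/6}$. If the $X_i$ have mean zero, then also $\Pr[S\ge s]\le e^{n-s/4}$.*

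*Proof.* We have $\mathbb E[X_i^4]=3-2(\mathbb E X_i)^4\le3$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that $\mathbb E[e^{-X_i^2/3}]\le1-\frac13+\frac16\le e^{-1/6}$. In the mean zero case, $\mathbb E[e^{X_i^2/4}]=\sqrt2\le e$. Apply Markov's inequality to $e^{-S/3}$ and to $e^{S/4}$. □

## 3 LINEAR REGRESSORS OVER $N(\boldsymbol\mu,\boldsymbol\Sigma)$

> **Algorithm 1:** Least squares on bag averages
>
> **Input:** $\delta$, and a collection $\mathcal B$ of $m$ iid labeled bags.
>
> 1. If $m<32K$, where $K=d+\ln(2/\delta)$, set $\hat{\mathbf r}=\mathbf 0$.
> 2. Otherwise, let $\hat{\mathbf r}$ be a minimizer of $\sum_{B\in\mathcal B}(y_B-\mathbf v^{\mathsf T}\bar{\mathbf x}_B)^2$ over $\mathbf v\in\mathbb R^d$.
> 3. Output $h(\mathbf x)=\hat{\mathbf r}^{\mathsf T}\mathbf x$.

The first lemma describes least squares applied to pure noise.

**Lemma 3.1.** *Let $\mathbf A\in\mathbb R^{m\times d}$ and $\mathbf g\in\mathbb R^m$ be random, with $m\ge d\ge1$. Suppose that the first column $\mathbf a$ of $\mathbf A$ is almost surely nonzero, and that all other entries of $[\mathbf A\ \ \mathbf g]$ are iid $N(0,1)$ and independent of $\mathbf a$. Then almost surely $\|\mathbf A\mathbf v-\mathbf g\|^2$ has a unique minimizer $\mathbf w$, and $1+\|\mathbf w\|^2$ has the same distribution as*

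$$\prod_{j=1}^d\Big(1+\frac{Z_j^2}{V_j}\Big).\tag{4}$$

*Here all $2d$ variables are independent, $Z_j\sim N(0,1)$, $V_1$ is distributed as $\|\mathbf a\|^2$, and $V_j\sim\chi^2_{m-j+1}$ for $j\ge2$.*

Its proof is in Section 3.1. The second lemma puts MIR into this form. Define

$$\mathbf M:=\boldsymbol\mu\boldsymbol\mu^{\mathsf T}+\boldsymbol\Sigma/q,\qquad\sigma^2:=(1-1/q)\,\mathbf r^{\mathsf T}\boldsymbol\Sigma\mathbf r.$$

Then $\sigma^2\le\mathbf r^{\mathsf T}\boldsymbol\Gamma\mathbf r$ and $\boldsymbol\Gamma\preceq q\mathbf M$. In particular $\mathbf M$ is positive definite.

**Lemma 3.2.** *A random labeled bag has the following properties.*

*(i) $y_B=\mathbf r^{\mathsf T}\bar{\mathbf x}_B+\sigma g_B$, where $g_B\sim N(0,1)$ is independent of $\bar{\mathbf x}_B$.*

*(ii) For some fixed $d\times d$ matrix $\mathbf W$ with $\mathbf W\mathbf M\mathbf W^{\mathsf T}=\mathbf I$, the coordinates of $\mathbf W\bar{\mathbf x}_B$ are independent Gaussians of second moment $1$, and all but possibly the first are $N(0,1)$.*

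*Proof.* (i) By symmetry, the law of $(\bar{\mathbf x}_B,y_B)$ is unchanged if we fix $J=1$. The vectors $\bar{\mathbf x}_B$ and $\mathbf x_1-\bar{\mathbf x}_B$ are jointly Gaussian with cross-covariance $\boldsymbol\Sigma/q-\boldsymbol\Sigma/q=\mathbf 0$, so they are independent. The second has mean zero and covariance $(1-1/q)\boldsymbol\Sigma$. Hence $y_B-\mathbf r^{\mathsf T}\bar{\mathbf x}_B=\mathbf r^{\mathsf T}(\mathbf x_1-\bar{\mathbf x}_B)$ is $N(0,\sigma^2)$ and independent of $\bar{\mathbf x}_B$. Divide it by $\sigma$ to get $g_B$; if $\sigma=0$, any independent $N(0,1)$ variable serves.

(ii) The vector $\bar{\mathbf x}_B\sim N(\boldsymbol\mu,\boldsymbol\Sigma/q)$ has second moment matrix $\mathbf M$. Let $\mathbf W=\mathbf U\mathbf M^{-1/2}$, where $\mathbf U$ is orthogonal and maps $\mathbf M^{-1/2}\boldsymbol\mu$ to a multiple $t\mathbf e_1$ of $\mathbf e_1$. Then $\mathbf W\bar{\mathbf x}_B$ is Gaussian with mean $t\mathbf e_1$ and second moment matrix $\mathbf W\mathbf M\mathbf W^{\mathsf T}=\mathbf I$. Its covariance is therefore the diagonal matrix $\mathbf I-t^2\mathbf e_1\mathbf e_1^{\mathsf T}$. □

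*Proof.* (of Theorem 1.1) If $m<32K$, the error is $\mathbf r^{\mathsf T}\boldsymbol\Gamma\mathbf r$ and (2) holds. So let $m\ge32K$. Averaging the bags and solving the normal equations takes $O(mqd+md^2)$ operations.

Let $\mathbf X$ have rows $\bar{\mathbf x}_B^{\mathsf T}$, and put $\mathbf g=(g_B)_{B\in\mathcal B}$ and $\mathbf A=\mathbf X\mathbf W^{\mathsf T}$. By Lemma 3.2, the vector of bag-labels is $\mathbf X\mathbf r+\sigma\mathbf g$, and $(\mathbf A,\mathbf g)$ satisfies the hypotheses of Lemma 3.1. The minimizer $\mathbf w$ is almost surely unique, so $\mathbf A$ and $\mathbf X$ have rank $d$, and

$$\hat{\mathbf r}-\mathbf r=\sigma(\mathbf X^{\mathsf T}\mathbf X)^{-1}\mathbf X^{\mathsf T}\mathbf g=\sigma\mathbf W^{\mathsf T}(\mathbf A^{\mathsf T}\mathbf A)^{-1}\mathbf A^{\mathsf T}\mathbf g=\sigma\mathbf W^{\mathsf T}\mathbf w.$$

From (1) and $\boldsymbol\Gamma\preceq q\mathbf M$ we get

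$$\mathrm{err}_2(\mathcal D,f,h)\le q\sigma^2\,\mathbf w^{\mathsf T}\mathbf W\mathbf M\mathbf W^{\mathsf T}\mathbf w=q\sigma^2\|\mathbf w\|^2.\tag{5}$$

Each $V_j$ in (4) is distributed as a sum of the kind in Lemma 2.1, with at least $m-d+1\ge m/2$ terms. That lemma gives

$$\Pr\Big[\min_jV_j\le\frac m8\Big]\le de^{-m/24}\le e^{d-K}=\frac\delta2,\qquad\Pr\Big[\sum_{j=1}^dZ_j^2\ge4K\Big]\le e^{d-K}=\frac\delta2.$$

Outside these two events, the product (4) is at most

$$\exp\Big(\sum_jZ_j^2/V_j\Big)\le e^{32K/m}\le1+\frac{64K}m,$$

since $e^x\le1+2x$ on $[0,1]$. Thus $\|\mathbf w\|^2\le64K/m$ with probability at least $1-\delta$. Together with (5) and $\sigma^2\le\mathbf r^{\mathsf T}\boldsymbol\Gamma\mathbf r$, this proves (2).

By (2), any $m\ge64qK\,\mathbf r^{\mathsf T}\boldsymbol\Gamma\mathbf r/\varepsilon$ gives error at most $\varepsilon$. To compare this with (3), let $\Lambda:=\|\boldsymbol\mu\|^2+\lambda_{\max}(\boldsymbol\Sigma)$, which bounds every eigenvalue of $\boldsymbol\Gamma$. Then

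$$\mathbf r^{\mathsf T}\boldsymbol\Gamma\mathbf r\le\|\mathbf r\|^2\Lambda\le\frac{\|\mathbf r\|^2\Lambda^3}{\lambda^2_{\min}(\boldsymbol\Gamma)},\qquad K=O\big(d\log(q/\delta)\big),\qquad q\le q^2(\|\boldsymbol\mu\|+1).$$

Multiplying these bounds shows that the sample size (3) suffices. □

**Remark 3.3.** The bound (2) also holds for singular $\boldsymbol\Gamma$. The feature-vectors then lie almost surely in the range of $\boldsymbol\Gamma$, so the loss and the error depend only on the projections of $\mathbf v$ and $\mathbf r$ onto that subspace. If the subspace is $\{\mathbf 0\}$, the error is zero. Otherwise the proof applies within it, with the same $K$, because it uses only that $K$ is at least the dimension plus $\ln(2/\delta)$.

### 3.1 PROOF OF LEMMA 3.1

We use induction on $d$. Choose an orthogonal matrix $\mathbf Q$, depending only on $\mathbf a$, with $\mathbf Q\mathbf a=\|\mathbf a\|\mathbf e_1$ (a reflection, or the identity). Split off the first row:

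$$\mathbf Q\mathbf A=\begin{pmatrix}\|\mathbf a\|&\mathbf u^{\mathsf T}\\ \mathbf 0&\mathbf A'\end{pmatrix},\qquad\mathbf Q\mathbf g=\begin{pmatrix}\gamma\\ \mathbf g'\end{pmatrix}.$$

By rotation invariance, applied conditionally on $\mathbf a$, the entries of $\mathbf u,\gamma,\mathbf A',\mathbf g'$ are iid $N(0,1)$ and independent of $\mathbf a$. For $\mathbf v=(v_1,\mathbf v')$ we have

$$\|\mathbf A\mathbf v-\mathbf g\|^2=\big(\|\mathbf a\|v_1+\mathbf u^{\mathsf T}\mathbf v'-\gamma\big)^2+\|\mathbf A'\mathbf v'-\mathbf g'\|^2.$$

The second term almost surely has a unique minimizer $\mathbf w'$. For $d=1$ this is the empty vector, and for $d\ge2$ it is given by the induction hypothesis for the $(m-1)\times(d-1)$ matrix $\mathbf A'$. For each $\mathbf v'$, exactly one $v_1$ makes the first term vanish. So the unique minimizer of the sum is

$$\mathbf w=\Big(\frac{\gamma-\mathbf u^{\mathsf T}\mathbf w'}{\|\mathbf a\|},\ \mathbf w'\Big).$$

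Conditioned on $(\mathbf a,\mathbf A',\mathbf g')$, the vector $\mathbf w'$ is fixed and $\gamma-\mathbf u^{\mathsf T}\mathbf w'\sim N(0,1+\|\mathbf w'\|^2)$. Hence

$$Z_1:=\frac{\gamma-\mathbf u^{\mathsf T}\mathbf w'}{\sqrt{1+\|\mathbf w'\|^2}}$$

is $N(0,1)$, and $Z_1,\mathbf a,\mathbf w'$ are mutually independent. Substituting,

$$1+\|\mathbf w\|^2=\Big(1+\frac{Z_1^2}{\|\mathbf a\|^2}\Big)\big(1+\|\mathbf w'\|^2\big).$$

For $d=1$ the last factor is $1$. For $d\ge2$, the first column of $\mathbf A'$ has squared norm distributed as $\chi^2_{m-1}$, so by induction the last factor is distributed as the product of the terms $j=2,\dots,d$ of (4). □

## 4 CONCLUSIONS

Averaging a Gaussian bag turns linear MIR into ordinary linear regression with independent Gaussian noise. Combined with a product formula for the least squares error, this proves the learnability theorem of Gupta and Saket [2025] from scalar tail bounds alone, using $O\big(q(d+\log(1/\delta))\,\mathbb E[f(\mathbf x)^2]/\varepsilon\big)$ bags. It also accounts for the good performance of Aggregated-MIR in their linear experiments on Gaussian data. We leave open whether a polynomial time learner which uses more of each bag than its average can achieve a better dependence on $q$.

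## References

S. Agarwal, Y. Makhija, R. Saket, and A. Raghuveer. Aggregating data for optimal and private learning. arXiv:2411.19045, 2024.

M. S. Bartlett. On the theory of statistical regression. *Proc. Royal Society of Edinburgh*, 53:260–283, 1933.

L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *J. American Statistical Association*, 78(381):131–136, 1983.

P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numerische Mathematik*, 7:269–276, 1965.

K. Chauhan, R. Saket, L. Applebaum, A. Badanidiyuru, C. Giri, and A. Raghuveer. Generalization and learnability in multiple instance regression. In *Proc. UAI*, PMLR 244:603–618, 2024.

A. Gupta and R. Saket. Learning algorithms for multiple instance regression. In *Proc. UAI*, PMLR 286:1600–1615, 2025.

P. Lahiri and M. D. Larsen. Regression analysis with linked data. *J. American Statistical Association*, 100(469):222–230, 2005.

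E. Levien. EM-based iterations for multiple instance learning on a query-value model. arXiv:2607.17404, 2026.

S. Ray and D. Page. Multiple instance regression. In *Proc. ICML*, pages 425–432, 2001.

C. Stein. Multiple regression. In *Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling*, pages 424–443. Stanford University Press, 1960.

L. G. Valiant. A theory of the learnable. *Commun. ACM*, 27(11):1134–1142, 1984.

Z. Wang, V. Radosavljevic, B. Han, Z. Obradovic, and S. Vucetic. Aerosol optical depth prediction from satellite observations by multiple instance regression. In *Proc. SDM*, pages 165–176, 2008.
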